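# Polynomial Iteration Bounds for Dual Active Set Algorithms with Smooth Strongly Convex Costs and Arbitrary Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Hearn proved that their dual active set algorithm minimizes a strongly convex function of $n$ variables, subject to equations and bounds, in finitely many iterations. Their argument allows exponentially many. We assume that the Hessian is Lipschitz continuous and place one Newton step, a quadratic program, between consecutive iterations. From a suitable starting guess, the exact solution is then reached in $O(n^2\log n)$ iterations. The constant is absolute, the real constraint matrix is arbitrary, and neither separability nor nondegeneracy is assumed. The starting guess is found by solving quadratic programs, whose number is polynomial in $n$ and logarithmic in a scaled initial distance.

We also give a randomized first-order variant that solves $O(n\log n)$ equality constrained subproblems in expectation. Under a growth condition, which holds for Lipschitz gradients and for convex polynomials, its expected number of other accesses to the cost is polynomial in $n$ and in the logarithm of the growth constant. The arithmetic work of this variant may be exponential.

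**Keywords:** dual active set algorithm, finite termination, Newton's method, iteration complexity, degeneracy

## 1. Introduction

This paper concerns the convex program

$$\text{minimize } f(x) \text{ subject to } Ax=b,\quad l\le x\le u. \tag{1}$$

Here $A$ is a real $m\times n$ matrix with independent rows, $n\ge2$, and $l<u$, with infinite bounds allowed. The feasible set $\Omega$ is nonempty. The cost $f$ is continuously differentiable on $\mathbb R^n$, and for some $\alpha>0$,

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\alpha\|y-x\|^2\quad\text{for all }x,y. \tag{2}$$

The solution is denoted by $x^*$ and its cost by $f^*$. With $L(\lambda,x)=f(x)+\lambda^T(Ax-b)$, the dual problem is to maximize

$$L(\lambda)=\min\{L(\lambda,x): l\le x\le u\}. \tag{3}$$

The dual active set algorithm of Hager and Hearn [10] (see also [9]) repeatedly maximizes functions of the form

$$L_B^z(\lambda)=\min\{L(\lambda,x): x_B=z_B\}, \tag{4}$$

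where $B\subset\{1,\dots,n\}$. We call such a maximization a *subproblem*. It amounts to minimizing $f$ subject to equations only. Theorem 1 of [10] states that the algorithm terminates, provided that the maximizers exist. That theorem is phrased for a general constraint $h(x)=0$, but its hypothesis makes $f+\lambda^Th$ convex for every $\lambda$. Thus $h$ is affine, and the setting is (1)–(2). The proof shows that no active set repeats, which gives a bound of $3^n$ iterations.

The better bounds known to us are of three kinds.

- Randomized combinatorial methods give subexponential bounds [6, 11, 12]. In the abstract model of acyclic unique sink orientations, no polynomial bound is possible [18].
- Identification results such as [2] depend on a strict complementarity margin, which may be arbitrarily small.
- Polynomial bounds use special structure. Granot and Skorin-Kapov [8], Fujishige, Kitahara and Végh [5], and Cui, Li and Miao [4] treat quadratic costs, with bounds that depend on the problem matrices. Végh [17] treats separable costs on networks, with additional oracles when the costs are not quadratic.

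We obtain polynomial bounds for nonquadratic, nonseparable costs and every real matrix $A$. Section 2 contains the main result. If the Hessian is Lipschitz continuous and Newton steps alternate with the iterations of [10], then $O(n^2\log n)$ iterations suffice once the dual gap is below a threshold that depends only on $f$. Section 3 shows how to reach this threshold and specializes to networks. Each Newton step is counted as one quadratic program, so these results say nothing new when $f$ is itself quadratic.

Sections 4 and 5 dispense with second derivatives. Section 4 gives a randomized rule that needs $O(n\log n)$ subproblems in expectation under (2) alone, together with finitely many evaluations of $f$ and $\nabla f$. Section 5 bounds the accesses to $f$ under a growth condition. None of our bounds is claimed for the unmodified algorithm of [10].

## 2. The dual active set algorithm with Newton steps

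We begin by recalling the iteration of [10]. As in that paper, the minimizers, maximizers and step lengths in it are computed exactly.

Suppose that $z_i\in\{l_i,u_i\}$ for each $i\in B$. By (2), the minimizer $x$ in (4) is unique and continuous in $\lambda$, and $L_B^z$ is concave with gradient $Ax-b$. Call $\lambda$ *consistent* if, at this minimizer and for each $i\in B$,

$$\partial L/\partial x_i\ge0\ \text{ when } z_i=l_i,\qquad \partial L/\partial x_i\le0\ \text{ when } z_i=u_i.$$

**Dual active set iteration:**

Given $\lambda$, let $z$ attain the minimum in (3), and let $B$ index the components of $z$ that are at a bound.

*Subiteration:* If the equations $Ax=b$, $x_B=z_B$ have a solution, then $L_B^z$ has a maximizer $\mu$; follow the segment from the current point to $\mu$. Otherwise, follow a ray whose direction $\pi$ satisfies

$$(A^T\pi)_i=0\ \text{ for } i\notin B,\qquad \pi^T(A_Bz_B-b)>0.$$

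In either case, advance as long as the points remain consistent. If $\mu$ is reached, return $\mu$, $B$, and the minimizer $\bar x$ in (4) at $\mu$. If not, delete from $B$ the indices with $\partial L/\partial x_i=0$, and repeat.

The ray, a standard device in dual methods [7], is our only addition. It makes the existence hypothesis of [10] unnecessary. The following lemma is essentially relation (12) of [10].

LEMMA 1. *An iteration started at $\lambda$ has at most $n+1$ subiterations. The point $\bar x$ solves*

$$\text{minimize } f(x)\text{ subject to } Ax=b,\quad l_B\le x_B\le u_B, \tag{5}$$

*and $L(\lambda)\le f(\bar x)\le L(\mu)\le f^*$.*

*Proof.* At a consistent point, the minimizer in (4) also minimizes the Lagrangian subject to $l_B\le x_B\le u_B$. Hence $L_B^z\le L\le f^*$ there. The starting point is consistent, and $L_B^z=L$ at this point.

The function $L_B^z$ is nondecreasing along the segment. It grows without bound along the ray, so the advance along a ray is finite. If an advance stops without reaching $\mu$, then by continuity $\partial L/\partial x_i=0$ for some $i\in B$. Deleting such indices preserves the minimizer, the value of $L_B^z$, and consistency. This can happen at most $n$ times.

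At the end, $A\bar x-b=\nabla L_B^z(\mu)=0$. Therefore $\bar x$ satisfies the optimality conditions of (5), and $f(\bar x)=L_B^z(\mu)$. □

In this section and the next, we assume that for some $M>0$,

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|\quad\text{for all }x,y. \tag{6}$$

Let $q_\xi$ be the second-order Taylor polynomial of $f$ at $\xi$. The *Newton step* at $\xi$ minimizes $q_\xi$ over $\Omega$. It yields a solution $y$ and a multiplier $\lambda$ for $Ax=b$. The point $\xi$ need not be feasible. The estimates below are classical in form [13].

LEMMA 2. *The Newton step satisfies*

$$\|y-x^*\|\le\frac{M}{4\alpha}\|\xi-x^*\|^2,\qquad f^*-L(\lambda)\le\frac{M^2}{16\alpha}\|y-\xi\|^4 .$$

*Proof.* Put $e(x)=\nabla f(x)-\nabla q_\xi(x)$, so that $\|e(x)\|\le\frac M2\|x-\xi\|^2$. Add the optimality conditions

$$\nabla q_\xi(y)^T(x^*-y)\ge0,\qquad \nabla f(x^*)^T(y-x^*)\ge0 .$$

Since $\nabla^2f(\xi)\succeq2\alpha I$, we get $2\alpha\|y-x^*\|^2\le e(x^*)^T(y-x^*)$. This gives the first estimate.

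If $l\le x\le u$, then $(\nabla q_\xi(y)+A^T\lambda)^T(x-y)\ge0$. By (2),

$$L(\lambda,x)\ge f(y)+e(y)^T(x-y)+\alpha\|x-y\|^2\ge f^*-\frac{\|e(y)\|^2}{4\alpha}.$$

This gives the second. □

**Dual active set algorithm with Newton steps:**

For $k=1,2,\dots$, perform one dual active set iteration from $\lambda_{k-1}$, and call its output $\mu_k$, $B_k$, $x_k$. Stop if $l\le x_k\le u$. Otherwise, let $\lambda_k$ be the multiplier of the Newton step at $x_k$.

At termination, Lemma 1 shows that $x_k=x^*$ and that $\mu_k$ maximizes $L$.

Alternating a quadratic program with an equality constrained phase is a familiar practice (see [14]). Quadratic convergence alone, however, gives a termination bound that depends on how nearly optimal a wrong active set can be. We remove this dependence with the next lemma. It is a multiplicative analogue of Goemans' lemma on geometrically decreasing subset sums (see Radzik [15]). The counting in its proof is akin to an argument of Strassen [16].

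LEMMA 3. *Let $P_j,Q_j$, $1\le j\le k$, be integer polynomials in $N$ variables. Suppose that each has degree at most $D$, and that the absolute values of its coefficients sum to at most $C$. Let $\theta\in\mathbb R^N$, and suppose that the numbers $\gamma_j=P_j(\theta)/Q_j(\theta)$ are defined and satisfy*

$$0<\gamma_1\le\tfrac12,\qquad 0<\gamma_{j+1}\le\gamma_j^2 .$$

*Then*

$$2^k\le(kD+1)^N\,\bigl(2+k\log_2(2C)\bigr). \tag{7}$$

*Proof.* List the $2^k$ products $\prod_{j\in I}\gamma_j$, $I\subset\{1,\dots,k\}$, in increasing order of $\sum_{j\in I}2^{j-1}$. The ratio of a product to its predecessor has the form $\gamma_j/(\gamma_1\cdots\gamma_{j-1})$. Since $\gamma_{j+1}\le\gamma_j^2$, this expression is nonincreasing in $j$, and so it is at most $\gamma_1\le\frac12$. Thus each product exceeds the sum of all later ones. It follows that the $2^{2^k}$ subsets of the list have distinct sums.

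Multiply these sums by the nonzero number $\prod_jQ_j(\theta)$. Each result is the value at $\theta$ of an integer polynomial of degree at most $kD$, with coefficients of magnitude at most $(2C)^k$. Distinct values come from distinct polynomials. There are at most $(kD+1)^N$ monomials, and at most $4(2C)^k$ choices for each coefficient. Hence

$$2^{2^k}\le\bigl(4(2C)^k\bigr)^{(kD+1)^N},$$

and taking logarithms gives (7). □

Let $\nu$ be the total number of nonzero entries in $A$ and $\nabla^2f(x^*)$. Note that $n\le\nu\le2n^2$.

THEOREM 1. *If (2) and (6) hold, and*

$$f^*-L(\lambda_0)\le\frac{\alpha^3}{2M^2}, \tag{8}$$

*then the dual active set algorithm with Newton steps reaches exact solutions of (1) and its dual in $O(\nu\log n)$ iterations, and hence in $O(n^2\log n)$ iterations. Each iteration has at most $n+1$ subiterations. The implied constants are absolute.*

*Proof.* There are three parts. We show that a scaled error is squared in each iteration. We then show that this error is within a constant factor of a rational function of one fixed real vector. Finally, we apply Lemma 3. Put

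$$\delta_k=f^*-f(x_k),\qquad \Delta_k=M^2\delta_k/\alpha^3 .$$

*Decay of the error*

Since $x_k$ solves (5), in which $x^*$ is feasible, (2) gives

$$\alpha\|x_k-x^*\|^2\le\delta_k. \tag{9}$$

In particular, $\delta_k>0$ unless the algorithm stops at iteration $k$. By Lemma 1 and (8), $\Delta_1\le\frac12$.

Suppose that $\Delta_k\le1$, and put $\rho=\|x_k-x^*\|$. By (9), $(M\rho/\alpha)^2\le\Delta_k$. The first estimate of Lemma 2 then gives $\|y-x_k\|\le2\rho$. The second estimate and Lemma 1 give $\delta_{k+1}\le M^2\rho^4/\alpha$. Therefore

$$\Delta_{k+1}\le\Delta_k^2, \tag{10}$$

and by induction this holds throughout.

*Comparison with a rational function*

Consider an iteration at which the algorithm does not stop. Define

$$g=\nabla f(x^*),\qquad H=\nabla^2f(x^*),\qquad q(v)=g^Tv+\tfrac12v^THv .$$

Let $\tilde v$ minimize $q$ over the vectors $v$ for which $x^*+v$ is feasible in (5) with $B=B_k$. Put $\tilde\delta_k=-q(\tilde v)$. We claim that

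$$\delta_k/2\le\tilde\delta_k\le2\delta_k. \tag{11}$$

Whenever $\alpha\|v\|^2\le2\delta_k$, (6) implies that

$$|f(x^*+v)-f^*-q(v)|\le\frac M6\|v\|^3\le\frac{2^{3/2}}{6}\sqrt{\Delta_k}\,\delta_k<\frac{\delta_k}{2}. \tag{12}$$

By (9), we may take $v=x_k-x^*$, which gives the left inequality in (11).

If the right inequality fails, then some $v$ on the segment from $0$ to $\tilde v$ has $q(v)=-2\delta_k$. The function $q$ decreases along this segment, so $v$ minimizes $q$ between $0$ and $v$. Strong convexity gives $\alpha\|v\|^2\le2\delta_k$. Then $f(x^*+v)<f(x_k)$ by (12), although $x^*+v$ is feasible in (5). This contradiction proves (11).

The vector $\tilde v$ minimizes $q$ subject to $Av=0$ and to its active bounds, written as equations. Select from these a maximal independent subsystem $Fv=c$, and put

$$W=\begin{pmatrix}H&F^T\\F&0\end{pmatrix},\qquad t=\begin{pmatrix}-g\\c\end{pmatrix}.$$

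The matrix $W$ is nonsingular and has order at most $2n$. The optimality conditions give $\tilde\delta_k=\frac12t^TW^{-1}t$. With $\omega=4M^2/\alpha^3$, it follows that

$$\gamma_k:=\frac{8M^2\tilde\delta_k}{\alpha^3}=-\,\omega\,\det\begin{pmatrix}W&t\\t^T&0\end{pmatrix}\Big/\det W. \tag{13}$$

Let $\theta$ list the number $\omega$, the nonzero entries of $A$ and $H$, the entries of $g$, and the finite numbers among $l_i-x_i^*$ and $u_i-x_i^*$. This vector does not depend on $k$, and its length $N$ is at most $\nu+3n+1$. Every matrix entry in (13) is $0$, $1$, or plus or minus a component of $\theta$. Hence $\gamma_k$ has the form required in Lemma 3, with $D=2n+2$ and $C=(2n+1)!$.

*Counting the iterations*

By (11), $4\Delta_k\le\gamma_k\le16\Delta_k$. By (10), as long as the algorithm has not stopped,

$$0<\gamma_{k+1}\le16\Delta_k^2\le\gamma_k^2 .$$

Also $\Delta_4\le2^{-8}$, so $\gamma_4\le\frac12$. Suppose that none of the first $k+3$ iterations stops. Applying (7) to $\gamma_4,\dots,\gamma_{k+3}$ and taking logarithms, we obtain $k=O(N\log(kn))$. Hence $k=O(N\log(Nn))=O(\nu\log n)$. □

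The proof suggests two remarks:

1. The vector $\theta$ involves the unknown solution, but it enters only the analysis. The same is true of $\nu$.
2. The Newton step is used only to obtain (10). Any $\lambda_k$ with $f^*-L(\lambda_k)\le M^2\delta_k^2/\alpha^3$ serves equally well, so the quadratic program may be solved inexactly.

## 3. The starting guess and the network case

Condition (8) asks for an accuracy that does not depend on the constraints. It can be met without solving any subproblem. Suppose that $\alpha$ and $M$ are known, along with a point $\xi_0$ and a number $R\ge\|\xi_0-x^*\|$. By (2), we may take any $\xi_0\in\Omega$ and $R=\|\nabla f(\xi_0)\|/\alpha$.

THEOREM 2. *If (2) and (6) hold, then a multiplier satisfying (8) can be found in*

$$O\bigl(n^2\log(n+nMR/\alpha)\bigr)$$

*steps. Each step evaluates $\nabla f$ and $\nabla^2f$ once, solves at most two strictly convex quadratic programs, and updates an ellipsoid.*

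*Proof.* Put $\sigma=\alpha/M$ and $h=\sigma/(4\sqrt n)$. We use the ellipsoid method, starting from the ball of radius $R+\sigma$ about $\xi_0$. Each cut through the center multiplies the volume by at most $\exp(-1/(2n+2))$ (see [3, Section 2.2]).

At a center $\xi$, take the Newton step. If $\|y-\xi\|\le\sigma$, then Lemma 2 gives (8), and we stop. Otherwise, the first estimate of Lemma 2 implies that $\|\xi-x^*\|>\sigma/2$. In this case let $Z=\{x:\|x-\xi\|_\infty\le h\}$. We will find a vector $a\ne0$ such that

$$a^Tx^*<\min_{x\in Z}a^Tx=a^T\xi-h\|a\|_1. \tag{14}$$

Consider the problem of minimizing $q_\xi$ over $\Omega\cap Z$. If it is infeasible, then a certificate of infeasibility separates $\Omega$ from $Z$ and gives (14).

Otherwise, let $w$ be its solution. The multipliers for the faces of $Z$ give a vector $a$ such that $w$ minimizes $a^Tx$ over $Z$, and

$$(\nabla q_\xi(w)-a)^T(x^*-w)\ge0 .$$

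Since $\|w-\xi\|\le\sigma/4$, we have $\|w-x^*\|>\sigma/4$ and $\|\nabla f(w)-\nabla q_\xi(w)\|\le\alpha\sigma/32$. By (2) and the optimality of $x^*$,

$$a^T(w-x^*)\ge\nabla q_\xi(w)^T(w-x^*)\ge2\alpha\|w-x^*\|^2-\frac{\alpha\sigma}{32}\|w-x^*\|>0 .$$

This proves (14).

By (14), the halfspace $a^T(x-\xi)\le0$ contains the ball of radius $h$ about $x^*$. Every ellipsoid therefore contains this ball, and there are at most $2n(n+1)\ln((R+\sigma)/h)$ cuts. □

Now suppose that $f$ is separable and that $A$ is a node-arc incidence matrix with its dependent rows removed. Then $\nu\le3n$, and Theorem 1 gives $O(n\log n)$ iterations. All the quadratic programs are separable quadratic flow problems, for which Végh [17] gives a strongly polynomial algorithm. The same iteration bound holds when the arcs have arbitrary real gains, since $\nu$ is unchanged.

## 4. A randomized first-order form

We now drop (6) and assume only (2). An *evaluation* is the computation of $f$ an$\text{d}$ $\nabla f$ at one point. In this section and the next, we count subproblems and other accesses to $f$. Computations that do not access $f$ are not counted, and they may take exponential time.

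Write the finite bounds as $r_j(x)\ge0$, $1\le j\le p$, and put $d=n-m$. We may assume that $p,d\ge1$. A set $S\subset\{1,\dots,p\}$ is *independent* if the rows of $A$ and the gradients $\nabla r_j$, $j\in S$, are linearly independent. In that case $|S|\le d$. For an independent set $S$, define

$$\phi(S)=\inf\{f(x):x\in\Omega,\ r_S(x)=0\},\qquad \psi(S)=\min\{f(x):Ax=b,\ r_S(x)\ge0\}.$$

Then $\psi(S)\le f^*\le\phi(S)$.

Let $x_S$ minimize $f$ subject to $Ax=b$ and $r_S(x)=0$. By independence, this point exists and has unique multipliers. Both are obtained from one subproblem. If the multipliers of the bounds are nonnegative, then $f(x_S)=\psi(S)$.

A *screening step* receives a point $x\in\Omega$ and a number $G>0$ with $f(x)-f^*\le G$. It returns a point $x^+\in\Omega$, a number $\Lambda^+\le f^*$, and two families $\mathcal P^+$, $\mathcal D^+$ of independent sets such that

$$\{S:\phi(S)\le f(x^+)\}\subset\mathcal P^+\subset\{S:\phi(S)<f^*+G/2\}, \tag{15}$$

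$$\{S:\psi(S)\ge\Lambda^+\}\subset\mathcal D^+\subset\{S:\psi(S)>f^*-G/2\}. \tag{16}$$

Our tool for screening is the center of gravity method [3, Section 2.1]. On a compact convex set of dimension at most $d$, it uses $O(d\log(1/\eta))$ evaluations to minimize a convex function to within $\eta$ times its range.

If $\alpha$ is known, screening can always be done with finitely many evaluations. Put $\epsilon=G/5$. For each problem that defines a finite $\phi(S)$ or $\psi(S)$, (2) confines the minimizer to a known cube. The range of $f$ on this cube is bounded by evaluating at its vertices. We can therefore compute feasible values $\hat\phi(S)$ and $\hat\psi(S)$ within $\epsilon$ of the minima. Let $x^+$ attain $\hat\phi(\emptyset)$, and take

$$\Lambda^+=f(x^+)-\epsilon,\qquad \mathcal P^+=\{S:\hat\phi(S)\le f(x^+)+\epsilon\},\qquad \mathcal D^+=\{S:\hat\psi(S)\ge\Lambda^+\}.$$

These choices satisfy (15) and (16). Section 5 gives a much more economical construction.

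The algorithm starts with any $x\in\Omega$ and with $\Lambda=\psi(\emptyset)$. Initially, both $\mathcal P$ and $\mathcal D$ consist of all independent sets.

**Dual active set iteration (randomized form):**

1. Put $G=f(x)-\Lambda$. Stop if $G=0$.
2. Screen. Keep the better of $x$ and $x^+$, and the larger of $\Lambda$ and $\Lambda^+$. Intersect $\mathcal P$ with $\mathcal P^+$, and $\mathcal D$ with $\mathcal D^+$.
3. Draw an inclusion-maximal $S\in\mathcal P$ with probability proportional to $d^{|S|}$. Independently, draw an inclusion-minimal $T\in\mathcal D$ with probability proportional to $p^{-|T|}$.
4. Compute $x_S$ and $x_T$. If $x_S\in\Omega$ and $f(x_S)<f(x)$, replace $x$ by $x_S$. If the bound multipliers at $x_T$ are nonnegative, replace $\Lambda$ by $\max\{\Lambda,f(x_T)\}$.

At termination $x=x^*$, and a maximizer of $L$ is obtained from the optimality conditions at $x$, which are linear in the multipliers. Randomized selection of faces has precedents in [6, 12]. Here the numerical information supplied by screening lets us discard a constant fraction of the weight in expectation.

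THEOREM 3. *If (2) holds, then the randomized algorithm terminates at $x^*$. The expected number of iterations that reach Step 2 is at most*

$$2e\,(2d\ln p+d+2).$$

*Each such iteration performs one screening step and solves two subproblems.*

*Proof.* The value $f(x)$ never increases and $\Lambda$ never decreases. Hence $\mathcal P$ always contains every $S$ with $\phi(S)\le f(x)$, and $\mathcal D$ always contains every $T$ with $\psi(T)\ge\Lambda$. In particular, $\emptyset\in\mathcal P$. By Carathéodory's theorem, the multipliers at $x^*$ can be supported on an independent set. This set has $\psi=f^*$, so it always belongs to $\mathcal D$.

*Effect of the two subproblems*

We claim that after Step 4,

$$f(x)\le\phi(S),\qquad \Lambda\ge\psi(T). \tag{17}$$

For the first inequality, we may assume that $\phi(S)\le f(x)$ before Step 4. Let $w$ attain $\phi(S)$. If $x_S\notin\Omega$, then the last feasible point on the segment from $w$ to $x_S$ has cost at most $f(w)$. It lies on a bound $j$ that $x_S$ violates. Since $r_j$ is not constant on the segment, $S\cup\{j\}$ is independent. This set belongs to $\mathcal P$, contrary to the maximality of $S$. Thus $x_S\in\Omega$ and $f(x_S)=\phi(S)$.

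For the second inequality, we may assume that $\psi(T)\ge\Lambda$ before Step 4. By minimality, $\psi(T\setminus\{j\})<\Lambda$ for each $j\in T$. So every bound in $T$ is active at the minimizer that defines $\psi(T)$. This minimizer is therefore $x_T$, and its bound multipliers are nonnegative. This proves (17).

Put

$$\tau=\max\{\phi(S)-f^*,\ f^*-\psi(T)\}.$$

By (17), the next value of $G$ is at most $2\tau$. Unless the algorithm stops, the next screening step removes from $\mathcal P$ all $S'$ with $\phi(S')-f^*\ge\tau$. It also removes from $\mathcal D$ all $T'$ with $f^*-\psi(T')\ge\tau$. In particular, it removes $S$ or $T$, so termination is certain.

*Decrease of the weights*

Give each member $S$ of $\mathcal P$ the weight $d^{|S|}$, and each member $T$ of $\mathcal D$ the weight $p^{-|T|}$. Let $\Phi$ be the sum of the logarithms of the two total weights. The total weight of $\mathcal P$ lies between $1$ and $\sum_{k\le d}\binom pk d^k\le(ep)^d$. The total weight of $\mathcal D$ lies between $p^{-d}$ and $e$. Thus $\Phi$ stays in an interval of length $2d\ln p+d+1$.

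The subsets of an independent set $S$ have total weight $(1+d)^{|S|}\le e\,d^{|S|}$. The supersets of $T$ have total weight at most $e\,p^{-|T|}$. Consequently, the maximal members of $\mathcal P$ and the minimal members of $\mathcal D$ carry at least the fraction $1/e$ of the respective totals.

Let $(S',T')$ be an independent copy of $(S,T)$. Given $(S,T)$, let $\pi_1$ and $\pi_2$ be the probabilities of the events $\phi(S')-f^*\ge\tau$ and $f^*-\psi(T')\ge\tau$. By symmetry, at least one of these events occurs with probability at least $\frac12$. Hence $Y=(\pi_1+\pi_2)/e$ has expectation at least $1/(2e)$, conditional on the history before Step 3.

If another screening step takes place, it decreases $\Phi$ by at least $Y$. In the last iteration, $Y<1$. The sum of $Y$ over all iterations is therefore at most $2d\ln p+d+2$. Taking expectations completes the proof. □

## 5. Screening under a growth condition

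Define

$$D_x(v)=f(x+v)-f(x)-\nabla f(x)^Tv .$$

We assume that a constant $K\ge2$ is known such that, for all $x$ and $v$,

$$D_x(tv)\le K D_x(v)\ \text{ for } |t|\le2,\qquad D_x(Kv)\ge2K D_x(v). \tag{18}$$

These are analogues of the $\Delta_2$ and $\nabla_2$ conditions for Orlicz functions. They are preserved by sums and by affine changes of variable, so they do not restrict the conditioning of $f$.

Besides evaluations, we allow *scalar equations*. Given $x$, $v\ne0$ and $\ell>0$, such an equation asks for the $t>0$ with $D_x(tv)=\ell$. Put

$$\Gamma=K^{1+\lceil\log_2(2d)\rceil}.$$

LEMMA 4. *Suppose that (2) and (18) hold.*

*(a) If $x,x'\in\Omega$ both have cost at most $f^*+\epsilon$, then $D_x(x'-x)\le2K^2\epsilon$.*

*(b) Given $x$ and $\ell>0$, we can use $O(d^2\log(2d))$ scalar equations and evaluations to find a compact convex set $E(x,\ell)\subset\ker A$ such that*

$$\{v\in\ker A:D_x(v)\le\ell\}\subset E(x,\ell)\subset\{v:D_x(v)\le\Gamma\ell\}.$$

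*Proof.* (a) Put $v=(x'-x)/2$ and $y=x+v$. Since $y\in\Omega$,

$$D_y(v)+D_y(-v)=f(x)+f(x')-2f(y)\le2\epsilon .$$

By convexity and (18),

$$D_x(v)\le(\nabla f(y)-\nabla f(x))^Tv\le D_y(-2v)\le KD_y(-v)\le2K\epsilon .$$

Another application of (18) gives $D_x(2v)\le2K^2\epsilon$.

(b) Let $U=\{v\in\ker A:D_x(v)\le K\ell\}$, and let $U^\circ$ be its polar within $\ker A$. For nonzero $c\in\ker A$, one scalar equation gives the boundary point $tc$ of $U$. One evaluation gives the normal $a\in\ker A$ at that point, scaled so that $a^T(tc)=1$. This vector maximizes $c^Ta$ over $U^\circ$.

Awerbuch and Kleinberg [1] proved that $O(d^2\log(2d))$ linear optimizations over a compact set spanning a $d$-dimensional space yield $d$ of its points that generate the whole set with coefficients in $[-2,2]$. Let $a_1,\dots,a_d$ be such points for $U^\circ$, and take

$$E(x,\ell)=\{v\in\ker A:|a_i^Tv|\le1,\ 1\le i\le d\}.$$

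If $v\in\ker A$ and $D_x(v)\le\ell$, then $\pm v\in U$ by (18), so $v\in E(x,\ell)$. Conversely, if $v\in E(x,\ell)$, then $a^Tv\le2d$ for all $a\in U^\circ$. Hence $v/(2d)\in U$, and repeated use of (18) gives $D_x(v)\le\Gamma\ell$. □

THEOREM 4. *If (2) and (18) hold, then a screening step can be performed with $O(d\log(2d)(d+\log^2K))$ evaluations and scalar equations. Hence, for every $A$, $b$, $l$, $u$ and every feasible starting point, the randomized algorithm finds $x^*$ with an expected*

$$O(d\log(2p))\ \text{ subproblems}$$

*and an expected*

$$O\bigl(d^2\log(2d)\log(2p)\,(d+\log^2K)\bigr)\ \text{ evaluations and scalar equations.}$$

*Proof.* For $x\in\Omega$ and $\epsilon>0$, define

$$X(x,\epsilon)=\{x+v\in\Omega:\ v\in E(x,2K^2\epsilon),\ \nabla f(x)^Tv\le0\}.$$

On this set, $f\le f(x)+2K^2\Gamma\epsilon$. If $f(x)\le f^*+\epsilon$, then by Lemma 4 the set contains every feasible point whose cost is at most $f(x)$.

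Given $x$ and $G$, put

$$J=\lceil\log_2(2K\Gamma)\rceil,\qquad \epsilon=\frac{G}{9\Gamma K^{J+2}},\qquad \ell=2K^2\epsilon .$$

The set $X(x,G)$ contains $x^*$, and the range of $f$ on it is at most $3K^2\Gamma G$. The center of gravity method therefore finds $x^+\in\Omega$ with $f(x^+)\le f^*+\epsilon$ in $O(d\log(2d)\log^2K)$ evaluations. Take $\Lambda^+=f(x^+)-\epsilon$.

*The primal family*

Let $\mathcal P^+$ consist of the independent sets $S$ for which $r_S$ vanishes at some point of $X(x^+,\epsilon)$. The left inclusion in (15) follows from the property of $X$ noted above. The right inclusion holds because $\epsilon+2K^2\Gamma\epsilon<G/2$.

*The dual family*

For an independent set $T$, define

$$\chi(T)=\min\{\nabla f(x^+)^Tv:\ v\in E(x^+,\ell),\ r_T(x^+ +v)\ge0\}.$$

Let $\mathcal D^+=\{T:\chi(T)\ge-2\Gamma\ell\}$. Since $\psi(T)\le f(x^+)+\chi(T)+\Gamma\ell$, the left inclusion in (16) holds.

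For the right inclusion, let $T\in\mathcal D^+$, and let $x^+ +v$ attain $\psi(T)$. Let $j\ge0$ be the least integer with $D_{x^+}(v)\le(2K)^j\ell$. By the second inequality in (18), $K^{-j}v\in E(x^+,\ell)$. By convexity, $r_T(x^+ +K^{-j}v)\ge0$. Hence

$$\nabla f(x^+)^Tv\ge-2\Gamma K^j\ell .$$

If $j>J$, then $D_{x^+}(v)>(2K)^{j-1}\ell\ge2\Gamma K^j\ell$. This would give $\psi(T)>f(x^+)$, which is impossible. Thus $j\le J$, and

$$\psi(T)\ge f(x^+)-2\Gamma K^J\ell\ge f^*-\tfrac49G .$$

This proves (16). Lemma 4(b) has been used twice, and the totals follow from Theorem 3. □

In two important cases, the scalar equations can be eliminated.

*Lipschitz gradients.* Suppose that $D_x(v)\le\beta\|v\|^2$, with $\alpha$ and $\beta$ known. Then (18) holds with $K=4\beta/\alpha$. In Lemma 4(b), we may take the ball $\{v\in\ker A:\alpha\|v\|^2\le\ell\}$. The expected number of evaluations is then

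$$O\bigl(d^2\log(2d)\log(2p)\log^2(4\beta/\alpha)\bigr).$$

*Polynomials.* Suppose that $f$ is a strongly convex polynomial of degree at most $s$, where $s\ge2$. The polynomial $\varphi(t)=D_x(tv)$ lies between $0$ and $\varphi(1)$ on $[0,1]$. Chebyshev's growth inequality gives $\varphi(t)\le10^s\varphi(1)$ for $|t|\le2$. Markov's inequality, applied twice, gives $\varphi(t)\le2s^4t^2\varphi(1)$ on $[0,1]$. Since $10^s\ge4s^4$, (18) holds with $K=10^s$.

Each scalar equation is determined by $s$ evaluations along its line. The expected number of evaluations is therefore

$$O\bigl(d^2s(d+s)\log(2d)\log(2p)\bigr),$$

whatever the coefficients of $f$ may be.

To summarize, finite termination can be replaced by polynomial iteration bounds that involve no condition number of the constraints and no complementarity margin. We do not know whether the total number of accesses to $f$ can be bounded by a polynomial in $n$ under (2) alone.
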